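# Event-Triggered Dual Gradient Tracking at the Periodic Rate with an Optimal Number of Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered algorithms for distributed resource allocation come with convergence proofs, but their communication savings are usually shown only by simulation. We determine how many transmissions linear convergence requires. We equip dual gradient tracking on unbalanced digraphs with a locally adaptive trigger whose only global input is an upper bound on the number of agents. For arbitrary strongly convex costs, arbitrary closed convex local constraints and almost every demand, the algorithm converges linearly at the asymptotic rate of its periodic counterpart, while each agent transmits only $O(k/\log k)$ times in $k$ iterations. The costs need not be differentiable. The count falls to $O(\log k)$ for piecewise smooth best responses and is bounded for piecewise quadratic problems. Both $k/\log k$ and $\log k$ are optimal among linearly convergent protocols that evaluate one best response per agent and iteration, even with messages of unlimited length.

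**Index Terms.** Directed graphs, distributed resource allocation, event-triggered communication, lower bounds, quantitative differentiation.

## I. Introduction

In distributed resource allocation (DRA), agents with private costs must jointly meet a total demand at least cost. Dual methods adjust local prices until supply matches demand. Event-triggered versions let an agent skip a broadcast whenever its neighbors' information is still good enough. This raises a basic question: how many broadcasts can be skipped without slowing convergence?

### A. Related Work

Distributed dual gradient tracking (DDGT) [2] applies the push–pull method [3] to the dual problem and works on unbalanced digraphs. Its proved rate is $O(1/k)$ for strongly convex costs, and linear when the costs are also smooth and unconstrained.

Xu, Chen, Shi and Shi [1] introduced the event-triggered version, ET-DGT. Agents hold the last broadcast value and compare their deviation from it with a prescribed summable threshold. The linear rate proved there is the decay rate of the threshold, which must be chosen from global constants. The savings, between 33% and 54%, are measured in experiments. The authors leave open the design of locally adaptive triggers that improve the trade-off between communication and convergence.

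Related triggers appear in [4], [5]. Lazy aggregation [6] provably saves communication for heterogeneous agents, but its bound remains proportional to $\log(1/\varepsilon)$ for accuracy $\varepsilon$. The same is true of cutting-plane protocols [7]. Distributed Newton methods [8] need fewer rounds but assume Lipschitz Hessians. We know of no earlier trigger that provably keeps the linear rate with a vanishing transmission frequency for general convex costs and constraints.

We borrow several ideas. Replacing a hold by a prediction, and relearning the predictor when it fails, come from model-based triggering [9] and event-triggered learning [10]. Fitting a recurrence to a local signal underlies finite-time consensus [11], and bounding its coefficients follows regularized extrapolation [12]. Genericity of second-order growth under linear perturbations is a known theme [14]. Our analysis uses Dorronsoro's square-function estimate [13], and the lower bound hides information in stages, as in parallel complexity bounds [15].

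### B. Contributions

1. **A locally adaptive trigger that loses no rate.** Algorithm 1 keeps the ET-DGT recursion and changes only the held value and the threshold. It converges for every strictly feasible demand. For almost every demand it converges linearly, with the local convergence factor of periodic DDGT (Theorem 1). No Polyak–Łojasiewicz condition is assumed.

2. **Unbounded savings for all strongly convex costs.** For almost every demand, each agent transmits $O(k/\log k)$ times in $k$ iterations (Theorem 2). Accuracy $\varepsilon$ therefore costs $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ transmissions. With no change to the algorithm, this improves to $O(\log\log(1/\varepsilon))$ for piecewise smooth best responses and to $O(1)$ for piecewise quadratic problems.

3. **Matching lower bounds.** No linearly convergent price protocol improves the orders $k/\log k$ and $\log k$ on the respective classes, even if it may fail on a null set of demands (Theorem 3).

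The bounds are asymptotic in $k$, and the constants in the upper bounds depend on the instance, including its size. As in [1], we count transmissions of real vectors rather than bits.

### C. Organization of the Paper

Section II states the problem and Section III the algorithm. Section IV contains the three theorems, Section V applies them to economic dispatch, and Section VI concludes. The longer proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, and logarithms are natural. A capital letter such as $X$ stacks the vectors $x_i^\top$ as rows. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ independent of the iteration and cycle indices, and $a\asymp b$ if also $b\lesssim a$. "Almost every" refers to Lebesgue measure.

## II. Problem Statement

### A. Distributed Resource Allocation Problem

Agents $i=1,\dots,n$, with $n\ge2$ and local demands $d_i\in\mathbb R^m$, must solve

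$$\min_{w_i\in\mathcal W_i}\ \sum_{i=1}^nF_i(w_i)\quad\text{s.t.}\quad\sum_{i=1}^nw_i=d:=\sum_{i=1}^nd_i. \tag{1}$$

**Assumption 1.** Each $F_i:\mathbb R^m\to\mathbb R$ is $1/L$-strongly convex, each $\mathcal W_i$ is closed and convex, and $d$ lies in the interior of $\mathcal W_1+\dots+\mathcal W_n$.

### B. Dual Problem of DRA

The best response of agent $i$ to a price $x\in\mathbb R^m$ is

$$w_i(x)=\arg\min_{w\in\mathcal W_i}\{F_i(w)-x^\top w\}.$$

Its dual objective $f_i(x)=x^\top(w_i(x)-d_i)-F_i(w_i(x))$ is convex, with $L$-Lipschitz gradient $w_i(x)-d_i$. The sum $f=\sum_if_i$ is coercive because $d$ is an interior point. Its minimizers are the solutions of $\sum_iw_i(x)=d$. At each of them, $w_i(x)$ equals the unique optimal allocation $w_i^*$.

We call $d$ **regular** if $f$ has a minimizer $x^*$ at which every $w_i$ is differentiable and $\sum_iH_i$ is nonsingular, where $H_i=Dw_i(x^*)$. The $H_i$ are then symmetric with $0\preceq H_i\preceq LI$, and $x^*$ is the only minimizer.

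### C. Distributed Dual Gradient Tracking

Time is synchronous, and a broadcast reaches all out-neighbors of its sender.

**Assumption 2.** The communication digraph is strongly connected. The row-stochastic matrix $R=[r_{ij}]$ and the column-stochastic matrix $C=[c_{ij}]$ are supported on its edges and the diagonal. They satisfy $R^k\to\mathbf 1\pi_R^\top$ and $C^k\to\pi_C\mathbf 1^\top$ with $\pi_R^\top\pi_C>0$.

For weights with positive diagonals, this follows from the common-root condition of [1], [3], applied to the union of the pull and push graphs.

Agent $i$ holds a price $x_{i,k}$ and a mismatch tracker $y_{i,k}$. It implements the allocation $w_{i,k}=w_i(x_{i,k})$. Let $z_{i,k}=(x_{i,k},y_{i,k})$, and let $\hat z_{i,k}=(\hat x_{i,k},\hat y_{i,k})$ be the value that it and its neighbors use for mixing. The stacked ET-DGT recursion of [1] is

$$\begin{aligned}X_{k+1}&=X_k+(R-I)\hat X_k-\alpha Y_k,\\ Y_{k+1}&=Y_k+(C-I)\hat Y_k+\nabla\mathbf f(X_{k+1})-\nabla\mathbf f(X_k),\end{aligned} \tag{2}$$

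where $\nabla\mathbf f(X)$ has rows $\nabla f_i(x_i)^\top$. We start from $X_0=0$ and $Y_0=\nabla\mathbf f(X_0)$.

Write $\eta_k=\hat z_k-z_k$ for the communication error. Periodic DDGT is the case $\eta_k\equiv0$. Whatever the errors, $\mathbf 1^\top Y_k=\mathbf 1^\top\nabla\mathbf f(X_k)$ for all $k$.

## III. Event-triggered Algorithm Development

### A. Event-triggered Mechanism

The agents know a bound $N\ge n$. Put $q=2Nm$. The network alternates between silence and **bursts**, in which all agents broadcast for $2q$ consecutive iterations. Consider a burst that starts at iteration $t$.

*Predictor.* For each agent $i$, solve the convex problem

$$\min_{\|a\|_1\le2^q}\ \sum_{l=0}^{q-1}\Big\|z_{i,t+l+q}-\sum_{h=0}^{q-1}a_hz_{i,t+l+h}\Big\|^2, \tag{3}$$

taking the minimizer of least Euclidean norm. Set $\tilde z_{i,k}=z_{i,k}$ during the burst, and $\tilde z_{i,k}=\sum_ha_h\tilde z_{i,k-q+h}$ afterwards. Agent $i$ and its out-neighbors have the same data, so they compute the same prediction.

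*Threshold.* Let $\Delta=\max_i\|z_{i,t+1}-z_{i,t}\|$, which is obtained by max-consensus during the burst. Until the next burst, the threshold is

$$e_k=\min\Big\{\frac1{k^2},\ \frac{s^{(k/t)^2}}{\log k}\Big\},\qquad s=\min\big\{\tfrac12,\ \max\{\Delta,2^{-t}\}\big\}. \tag{4}$$

The number $s^{1/t}$ estimates the convergence factor achieved so far. The threshold initially decays with about twice that exponent, so it cannot lock the algorithm into a slow rate.

### B. Event-triggered Dual Gradient Tracking Algorithm

**Algorithm 1.** Initially every agent is *active* with stamp $\tau=0$. At iteration $k$, each agent $i$ does the following.

1. If it is *silent* and $\|\tilde z_{i,k}-z_{i,k}\|>e_k$, it raises an *alarm*: it becomes active with stamp $\tau=k$.
2. If it is active, it broadcasts $z_{i,k}$ and its stamp.
3. If it hears a broadcast, it adopts the smallest stamp it knows and is active from the next iteration on.
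4. It performs (2), with $\hat z_{j,k}=z_{j,k}$ for agents $j$ that broadcast and $\hat z_{j,k}=\tilde z_{j,k}$ for the others.
5. Let $t=\tau+N$. In iterations $t+1,\dots,t+N-1$, it adds to its broadcast the running maximum that yields $\Delta$. At the end of iteration $t+2q-1$, it computes (3) and (4), discards its stamp and becomes silent.

Let $\tau_1=0$, and let $\tau_{j+1}$ be the time of the first alarm after the $j$th burst. The stamp $\tau_j$ reaches every agent within $n-1$ iterations. Hence all agents agree on the start $t_j=\tau_j+N$ of the $j$th burst. We call $[t_j,t_{j+1})$ the $j$th **cycle**, and write $\Delta_j,s_j$ for its parameters.

Errors vanish during bursts and otherwise satisfy $\|\hat z_{i,k}-z_{i,k}\|\le e_k\le k^{-2}$. Each broadcast contains at most $2m+2$ numbers. If $T_i(k)$ is the number of broadcasts of agent $i$ up to iteration $k$, then

$$T_i(k)\le5Nm\cdot\#\{j:\ t_j\le k+N\}. \tag{5}$$

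## IV. Convergence Analysis

### A. Supporting Lemmas

The first lemma is a square-summable version of the dual convergence result in [1]. Let $\bar x_k=X_k^\top\pi_R$.

**Lemma 1.** There is $\alpha_0>0$, depending only on $R$, $C$, $L$ and $m$, with the following property. Let $0<\alpha\le\alpha_0$, and let the $f_i$ be any convex functions with $L$-Lipschitz gradients and coercive sum. Suppose $\mathbf 1^\top Y_0=\mathbf 1^\top\nabla\mathbf f(X_0)$ and $\sum_k\|\eta_k\|^2<\infty$. Then $\bar x_k$ is bounded, and $Y_k$, $X_k-\mathbf 1\bar x_k^\top$ and $\nabla f(\bar x_k)$ tend to zero.

*Proof.* See Appendix A. ∎

Predictability depends on how close the best responses are to affine maps near $x^*$. Define their **flatness** at radius $\varrho$ by

$$\beta(\varrho)=\max_i\ \min_{G\in\mathbb R^{m\times m}}\ \max_{\|h\|\le\varrho}\frac{\|w_i(x^*+h)-w_i(x^*)-Gh\|}{\varrho}. \tag{6}$$

The matrix $G$ may change with the radius. This freedom is what gives a quantitative bound without smoothness.

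**Lemma 2.** Fix the costs and constraints, and any null set $\mathcal E$ of prices. Almost every $d$ satisfying Assumption 1 is regular, has $x^*\notin\mathcal E$, and satisfies

$$\sum_{\ell\ge1}\beta(2^{-\ell})^{m+2}<\infty. \tag{7}$$

*Proof.* See Appendix B. ∎

Now let $d$ be regular. Put $X^*=\mathbf 1x^{*\top}$, $z^*=(X^*,0)$ and

$$u_k=\big(X_k-X^*,\ Y_k-\nabla\mathbf f(X_k)+\nabla\mathbf f(X^*)\big).$$

This vector lies in $\mathcal U=\{(X,Q):\mathbf 1^\top Q=0\}$, a space of dimension $(2n-1)m\le q-1$. The correspondence between $u_k$ and $z_k$ is bi-Lipschitz.

For matrices $G=(G_1,\dots,G_n)$, define linear maps on $\mathcal U$ by

$$M(G)(X,Q)=(X,Y),\qquad J(G)(X,Q)=\big(RX-\alpha Y,\ Q+(C-I)Y\big),$$

where $y_i=Q_i+G_ix_i$. Let $\nu_k$ stack the remainders $w_i(x_{i,k})-w_i(x^*)-G_i(x_{i,k}-x^*)$. Substitution in (2) gives

$$\|u_{k+1}-J(G)u_k\|\lesssim\|\nu_k\|+\|\eta_k\|,\qquad\|z_k-z^*-M(G)u_k\|\lesssim\|\nu_k\|. \tag{8}$$

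Thus $J(H)$ is the Jacobian of periodic DDGT at the solution. Its spectral radius $\rho$ is the local convergence factor of that algorithm.

**Lemma 3.** After decreasing $\alpha_0$ if necessary, $1/2<\rho<1$ for all regular demands and all $0<\alpha\le\alpha_0$.

*Proof.* Apply Lemma 1 with $\eta\equiv0$ to $f_i(x)=\frac12x^\top H_ix$. It shows that $J(H)^ku\to0$ for all $u\in\mathcal U$, so $\rho<1$. At $\alpha=0$, the map $J(H)$ is block triangular and has the eigenvalue $1$ of $R$. The spectral radius is continuous and the set $0\preceq H_i\preceq LI$ is compact, so $\rho>1/2$ uniformly for small $\alpha$. ∎

From now on, Assumptions 1 and 2 hold and $0<\alpha\le\alpha_0$.

### B. Convergence Rate

**Lemma 4.** Let $d$ be regular and $\lambda\in(\rho,1)$. Suppose Algorithm 1 has infinitely many cycles. There is a norm $|\cdot|$ on $\mathcal U$ such that $v_k=\max\{|u_k|,2^{-k}\}$ satisfies, for all large $j$,

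$$s_j\asymp v_{t_j},\qquad v_k\le\lambda^{k-t_j}v_{t_j}\quad(k\ge t_j). \tag{9}$$

*Proof.* See Appendix C. ∎

**Theorem 1 (No loss of rate).** Under Algorithm 1, $w_{i,k}\to w_i^*$ for every agent. If $d$ is regular, and hence for almost every $d$,

$$\limsup_{k\to\infty}\|x_{i,k}-x^*\|^{1/k}\le\rho<1,\qquad\limsup_{k\to\infty}\|w_{i,k}-w_i^*\|^{1/k}\le\rho .$$

*Proof.* The errors are square summable, so Lemma 1 applies. The prices are bounded and each of their limit points minimizes $f$. This proves the first claim.

Let $d$ be regular, so that $u_k\to0$. Fix $\lambda_0\in(\rho,1)$ and a norm in which $J(H)$ has operator norm below $\lambda_0$. For $G=H$ we have $\|\nu_k\|=o(|u_k|)$. Hence (8) gives, for large $k$,

$$|u_{k+1}|\le\lambda_0|u_k|+c\|\eta_k\|. \tag{10}$$

If there are finitely many cycles, the last threshold (4) decays faster than every geometric sequence. Then (10) gives $\limsup|u_k|^{1/k}\le\lambda_0$. Otherwise, Lemma 4 gives $\limsup|u_k|^{1/k}\le\lambda$ for every $\lambda>\rho$. Let $\lambda_0,\lambda\downarrow\rho$ and use the Lipschitz continuity of $w_i$. ∎

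### C. Number of Transmissions

The next lemma turns flatness into silence. It accounts for the prediction errors that feed back through the network, and it needs no conditioning assumption on (3).

**Lemma 5.** Let $d$ be regular, and suppose there are infinitely many cycles. There are a constant $K>1$ and powers of two $\varrho_j\asymp s_j$ such that, for all large $j$, the number $\beta_j=\beta(\varrho_j)$ is positive and

$$t_{j+1}-t_j\ge\min\Big\{t_j,\ \frac{\log(1/\beta_j)-\log\log(2t_j)}{\log(8K)}\Big\}. \tag{11}$$

*Proof.* See Appendix D. ∎

**Theorem 2 (Number of transmissions).** Let $d$ be regular.

- **(a)** If (7) holds, then $T_i(k)=O(k/\log k)$. For any fixed costs and constraints, this is the case for almost every $d$.
- **(b)** If $\beta(\varrho)=O(\varrho^\gamma)$ for some $\gamma>0$, then $T_i(k)=O(\log k)$. This is the case for almost every $d$ if the best responses are $C^2$ outside a closed null set.
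- **(c)** If the best responses are affine near $x^*$, then $T_i(k)$ is bounded. This is the case for almost every $d$ if the costs are piecewise linear-quadratic and the $\mathcal W_i$ are polyhedra.

*Proof.* By (5), it suffices to count cycles, and we may assume there are infinitely many. Fix $\lambda\in(\rho,1)$.

(a) By (9), $v_{t_{j+1}}\le\lambda v_{t_j}$ and $\varrho_j\asymp v_{t_j}$ for large $j$. Each power of two therefore equals $\varrho_j$ for boundedly many $j$. So (7) yields $\sum_j\beta_j^{m+2}<\infty$.

Now fix a large $k$. At most $\sqrt k$ cycles start by time $\sqrt k$. At most $O(\sqrt k)$ cycles have $\beta_j>k^{-1/(2m+4)}$, because each contributes at least $k^{-1/2}$ to the convergent sum. By (11), every other cycle that starts by time $k$ lasts at least

$$\min\Big\{\sqrt k,\ \frac{(\log k)/(2m+4)-\log\log(2k)}{\log(8K)}\Big\}\gtrsim\log k$$

iterations. Cycles are disjoint, so there are $O(k/\log k)$ of these.

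(b) By (9), $\beta_j\lesssim s_j^\gamma\lesssim\lambda^{\gamma t_j}$. Then (11) gives $t_{j+1}\ge(1+c)t_j$ for some $c>0$ and all large $j$.

(c) Here $\beta_j=0$ for large $j$, which contradicts Lemma 5. So there are only finitely many cycles.

The statements about almost every $d$ follow from Lemma 2. In (b), let $\mathcal E$ be the given null set. In (c), the best responses are piecewise affine [17, Ch. 11–12], and we let $\mathcal E$ be the union of the boundaries of the pieces. ∎

Part (b) covers all semialgebraic costs and constraints. More generally, it covers data definable in an o-minimal structure, because definable maps are $C^2$ outside a closed set of lower dimension [18].

### D. Lower Bounds

A **price protocol** is any deterministic, measurable rule of the following form. At each iteration, each agent chooses a price $x_{i,k}$, observes and implements $w_i(x_{i,k})$, and may broadcast a message of any length. Its decisions may depend on the network, all the demands, its own past observations, and all earlier messages and silences. It has no other access to the costs.

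DDGT, ET-DGT and Algorithm 1 are price protocols. Some restriction on access to the costs is necessary, since otherwise one real number could encode an entire cost function.

**Theorem 3 (Optimality).** Fix $m=1$, a network and a price protocol. Let $\mathcal W_1=\mathcal W_2=\mathbb R$, let $\mathcal W_i=\{0\}$ for $i>2$, and put $T=T_1+T_2$.

- **(a)** There are $C^2$ costs with $8/9\le F_1'',F_2''\le8/7$ for which the following holds for almost every demand vector. If $\limsup_k|w_{1,k}-w_1^*|^{1/k}\le\lambda$ with $\lambda\in(0,1)$, then
$$\liminf_{k\to\infty}\frac{T(k)}{k/\log k}\ge\frac{\log(1/\lambda)}{10}.$$
- **(b)** There are such costs whose best responses are $C^2$ with bounded second derivatives, and for which the same hypothesis implies, for almost every demand vector,
$$\liminf_{k\to\infty}\frac{T(k)}{\log k}\ge\frac1{\log3}.$$

*Proof.* See Appendix E. ∎

## V. Application to Economic Dispatch

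We report no simulations. Instead, we apply the theorems to the two IEEE 14-bus problems of [1], for any step size $\alpha\le\alpha_0$. Their capacity sets are bounded, so $\nabla f$ is bounded while $f$ is coercive. The global Polyak–Łojasiewicz condition used in [1] therefore fails in both.

*Quadratic costs.* The optimal outputs reported in [1] lie strictly inside their capacity intervals. The demand is regular and the best responses are affine near $x^*$. Algorithm 1 converges to the exact optimum at the periodic rate after finitely many broadcasts in total.

*Exponential costs.* The reported optimum has price about $10.62$. One generator is at capacity, with marginal cost about $10.33$, and the other four are interior. The demand is again regular, and all best responses are analytic near $x^*$. Algorithm 1 keeps the periodic rate with $O(\log k)$ broadcasts per agent.

## VI. Conclusion

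A locally adaptive trigger can keep the asymptotic rate of dual gradient tracking while its transmission frequency tends to zero. This holds for all strongly convex costs, all convex constraints and almost every demand. The optimal number of transmissions in $k$ iterations has order $k/\log k$ in general, and order $\log k$ for piecewise smooth best responses. We have not determined the optimal dependence on $n$ and $m$, removed the need for the bound $N$, or analyzed finite-precision arithmetic.

## Appendix

### A. Proof of Lemma 1

Let $X'_k=X_k-\mathbf 1\bar x_k^\top$, $Y'_k=Y_k-\pi_C\mathbf 1^\top Y_k$ and $g_k=\nabla f(\bar x_k)$. Write $\eta^x_k,\eta^y_k$ for the two components of $\eta_k$. From (2),

$$\begin{aligned}X'_{k+1}&=(R-\mathbf 1\pi_R^\top)X'_k-\alpha(I-\mathbf 1\pi_R^\top)Y_k+(R-I)\eta^x_k,\\ Y'_{k+1}&=(C-\pi_C\mathbf 1^\top)Y'_k+(I-\pi_C\mathbf 1^\top)\big(\nabla\mathbf f(X_{k+1})-\nabla\mathbf f(X_k)\big)+(C-I)\eta^y_k,\\ X_{k+1}-X_k&=(R-I)(X'_k+\eta^x_k)-\alpha Y_k.\end{aligned}$$

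The powers of $R-\mathbf 1\pi_R^\top$ and $C-\pi_C\mathbf 1^\top$ have summable norms. Also, $\|Y_k^\top\mathbf 1-g_k\|\le\sqrt nL\|X'_k\|$.

Let $[\,\cdot\,]$ denote the $\ell^2$ norm over iterations $0,\dots,k$. Below, $c$ depends only on $R,C,L$. The constant $c'$ may also depend on $\alpha$, the initial state and $\sum_l\|\eta_l\|^2$, but not on $k$. Young's convolution inequality gives

$$[X']\le c'+c\alpha[Y],\qquad[Y']\le c'+c[X']+c\alpha[Y],\qquad[Y]\le c\big([g]+[X']+[Y']\big).$$

For small $\alpha$, it follows that $[X']+[Y']\le c'+c\alpha[g]$.

Put $p=\pi_R^\top\pi_C$. Since $\pi_R^\top(R-I)=0$, we have $\bar x_{k+1}=\bar x_k-\alpha(pg_k+h_k)$ with $\|h_k\|\le c(\|X'_k\|+\|Y'_k\|)$. Summing the descent inequality for the $nL$-smooth function $f$ gives

$$\begin{aligned}f(\bar x_{k+1})-f(\bar x_0)&\le-\alpha p[g]^2+\alpha[g][h]+nL\alpha^2\big(p^2[g]^2+[h]^2\big)\\&\le-(\alpha p-c\alpha^2)[g]^2+c'(1+[g]).\end{aligned}$$

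Take $\alpha_0$ small enough that $c\alpha_0\le p/2$. Since $f$ is bounded below, $[g]$ is bounded in $k$, and so are $[X']$ and $[Y]$. The same inequality bounds $f(\bar x_k)$ from above. Coercivity then bounds $\bar x_k$. ∎

### B. Proof of Lemma 2

We first prove that (7) holds at almost every price. This follows from Dorronsoro's theorem [13], and we include the short Fourier argument.

Multiply one $w_i$ by a smooth, compactly supported cutoff that equals $1$ on an arbitrarily large ball. The result $g$ is Lipschitz, with some constant $L'$, and $Dg\in L^2$. Let $g_\varrho$ be its convolution with the Gaussian density of covariance $\varrho^2I$. For $\|v\|\le2$, put

$$h_{x,\varrho}(v)=\frac{g(x+\varrho v)-g_\varrho(x)-\varrho Dg_\varrho(x)v}{\varrho}.$$

As a function of $x$, the numerator is obtained from $g$ by the Fourier multiplier

$$e^{\mathrm i\varrho\xi^\top v}-e^{-\varrho^2\|\xi\|^2/2}(1+\mathrm i\varrho\xi^\top v).$$

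Its modulus is $\lesssim\min\{\varrho^2\|\xi\|^2,1\}$. Moreover, $\int_0^\infty\min\{\varrho^4\|\xi\|^4,1\}\varrho^{-3}d\varrho=\|\xi\|^2$. Put $I(x,\varrho)=\int_{\|v\|\le2}\|h_{x,\varrho}(v)\|^2dv$. Plancherel's theorem gives

$$\int_{\mathbb R^m}\int_0^\infty I(x,\varrho)\,\frac{d\varrho}{\varrho}\,dx\lesssim\int_{\mathbb R^m}\|Dg\|^2<\infty.$$

The inner integral is therefore finite for almost every $x$.

Let $\kappa=\max_{\|v\|\le1}\|h_{x,\varrho}(v)\|$. The map $h_{x,\varrho}$ is $2L'$-Lipschitz, so its norm is at least $\kappa/2$ on a ball of radius $\min\{1,\kappa/(4L')\}$ contained in $\{\|v\|\le2\}$. Hence $I(x,\varrho)\gtrsim\min\{\kappa,1\}^{m+2}$.

The flatness of $g$ at $x$ and radius $\varrho$ is at most $\min\{2\kappa,L'\}$, as one sees by taking $G=Dg_\varrho(x)$ or $G=0$. Consequently, $\int_0^1\beta(\varrho)^{m+2}d\varrho/\varrho<\infty$ at almost every price. Since $\beta(2^{-\ell})\le2\beta(\varrho)$ for $2^{-\ell}\le\varrho\le2^{1-\ell}$, this implies (7).

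It remains to pass from prices to demands. Enlarge $\mathcal E$ by the prices at which (7) fails or some $w_i$ is not differentiable. By Rademacher's theorem, $\mathcal E$ is still null. The Lipschitz map $w_\Sigma=\sum_iw_i$ sends it to a null set. By the area formula [16], $w_\Sigma$ also sends $\{x:\det Dw_\Sigma(x)=0\}$ to a null set. Every $d$ satisfying Assumption 1 equals $w_\Sigma(x^*)$ for some $x^*$. If $d$ avoids these two null sets, it has the stated properties. ∎

### C. Proof of Lemma 4

Choose $\lambda_0\in(\rho,\lambda)$ and the norm used in (10). That inequality was derived without Lemma 4. Since $\lambda_0>1/2$, for large $k$ it gives

$$v_{k+1}\le\lambda_0v_k+c\|\eta_k\|. \tag{12}$$

The step from $t_j$ to $t_j+1$ is free of error, so

$$u_{t_j+1}-u_{t_j}=(J(H)-I)u_{t_j}+o(|u_{t_j}|).$$

The map $J(H)-I$ is invertible. Hence $\Delta_j\asymp|u_{t_j}|$ and $s_j\asymp v_{t_j}$ for large $j$.

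Let $\phi_j=-t_j^{-1}\log v_{t_j}$. Because $v_{t_j}\to0$, for large $j$ we have $\phi_j>0$ and $s_j^{2/t_j}\le e^{-3\phi_j/2}$. Put $\mu_j=\max\{\lambda,e^{-3\phi_j/2}\}$. From (4) and $(1+l/t_j)^2\ge1+2l/t_j$, we obtain

$$\|\eta_{t_j+l}\|\lesssim\frac{v_{t_j}\mu_j^{\,l}}{\log t_j}\qquad(0\le l<t_{j+1}-t_j).$$

For large $j$, the constant multiplying $v_{t_j}\mu_j^l$ in (12) is at most $\lambda-\lambda_0$. Induction on $l$ then gives

$$v_{t_j+l}\le\mu_j^{\,l}v_{t_j}\qquad(0\le l\le t_{j+1}-t_j). \tag{13}$$

We claim that $\mu_j=\lambda$ eventually. Put $\Gamma=\log(1/\lambda)$ and $\theta_j=1-t_j/t_{j+1}$. Taking $l=t_{j+1}-t_j$ in (13) yields

$$\phi_{j+1}\ge(1-\theta_j)\phi_j+\theta_j\min\{\Gamma,\tfrac32\phi_j\}.$$

While $\phi_j<2\Gamma/3$, this gives $\phi_{j+1}\ge(1+\theta_j/2)\phi_j$. The product $\prod_j(1-\theta_j)$ telescopes to zero, so $\sum_j\theta_j=\infty$. Thus $\phi_j$ reaches $2\Gamma/3$, and the same inequality keeps it at or above that level. From then on $\mu_j=\lambda$. Chaining (13) over cycles proves (9). ∎

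### D. Proof of Lemma 5

Fix a large $j$ and write $t=t_j$. By (9), there is a power of two $\varrho_j\asymp s_j$ such that $\|x_{i,k}-x^*\|\le\varrho_j$ for all $i$ and all $k\ge t$.

Let the $G_i$ attain the minima in (6) at this radius. Differentiability at $x^*$ implies $G_i\to H_i$ as $j\to\infty$. So $J(G)$ and $M(G)$ are uniformly bounded, and $J(G)$ has spectral radius below $1$. With $\omega=\beta_js_j$, we have $\|\nu_k\|\lesssim\omega$ for $k\ge t$.

**Step 1: A linear reference.** Define $u^\circ_l=J(G)^lu_t$ and $z^\circ_l=z^*+M(G)u^\circ_l$. There are no communication errors during the burst, so (8) gives

$$\|z_{t+l}-z^\circ_l\|\lesssim\omega\qquad(0\le l<2q). \tag{14}$$

Let $\chi(\zeta)$ be $(\zeta-1)\det(\zeta I-J(G))$, multiplied by a power of $\zeta$ to have degree $q$. Let $\mathsf S$ denote the forward shift on sequences. By the Cayley–Hamilton theorem, $\chi(\mathsf S)z^\circ=0$. The roots of $\chi$ lie in the closed unit disc, so its nonleading coefficients have absolute sum at most $2^q$. Thus $\chi$ provides a feasible point of (3), and by (14) its residuals are $\lesssim\omega$.

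**Step 2: The prediction follows the reference.** Let $P_i(\zeta)=\zeta^q-\sum_ha_h\zeta^h$ be the polynomial selected by agent $i$. Its residuals are $\lesssim\omega$ by optimality, and its coefficients are bounded. So (14) yields

$$\|(P_i(\mathsf S)z_i^\circ)_l\|\lesssim\omega\qquad(0\le l<q).$$

The sequence $P_i(\mathsf S)z_i^\circ$ is annihilated by $\chi(\mathsf S)$. Its first $q$ terms therefore control all the others, and $\|(P_i(\mathsf S)z_i^\circ)_l\|\lesssim2^{ql}\omega$ for every $l$.

The difference $D_l=\tilde z_{i,t+l}-z^\circ_{i,l}$ has norm $\lesssim\omega$ for $l<2q$. For $l\ge q$, it satisfies $(P_i(\mathsf S)D)_l=-(P_i(\mathsf S)z_i^\circ)_l$. Induction gives

$$\|\tilde z_{t+l}-z^\circ_l\|\lesssim2^{(q+1)l}\omega\qquad(l\ge0). \tag{15}$$

**Step 3: The true signal follows the reference.** Let $E_l=\|u_{t+l}-u^\circ_l\|$, so that $E_0=0$. By (8) and (15),

$$\|\tilde z_{t+l}-z_{t+l}\|\lesssim E_l+2^{(q+1)l}\omega.$$

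Before the next alarm, $\eta_{t+l}=\tilde z_{t+l}-z_{t+l}$. Hence (8) also gives $E_{l+1}\lesssim E_l+2^{(q+1)l}\omega$. There is therefore a constant $K>1$ such that

$$\|\tilde z_{t+l}-z_{t+l}\|\le K^l\beta_js_j\qquad(1\le l\le\tau_{j+1}-t). \tag{16}$$

**Step 4: Comparison with the threshold.** Put $l=\tau_{j+1}-t$. An alarm occurs at $t+l$, so (16) gives $0<e_{t+l}<K^l\beta_js_j$. In particular, $\beta_j>0$.

If $l>t$, then (11) holds. Suppose $l\le t$. Then $(1+l/t)^2\le1+3l/t$, and $s_j\ge2^{-t}$ gives $s_j^{3l/t}\ge8^{-l}$. By (9), $s_j\le(2t)^{-2}$ for large $j$. Hence

$$e_{t+l}\ge\frac{8^{-l}s_j}{\log(2t)}.$$

It follows that $(8K)^l>1/(\beta_j\log(2t))$, which proves (11). ∎

### E. Proof of Theorem 3

**Step 1: Random costs.** Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and is at least $1/2$ on $[-3/4,3/4]$. Let $A\ge1$ bound $|\psi'|$ and $|\psi''|$. Take scales $\delta_\ell\downarrow0$ and amplitudes $b_\ell>0$ with $\sum_\ell b_\ell\le1/(16A)$. For $i=1,2$, define

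$$w_i(x)=x+\sum_{\ell\ge1}b_\ell\delta_\ell\sum_{h\in\mathbb Z}\vartheta_{i,\ell,h}\,\psi(x/\delta_\ell-h),$$

where the $\vartheta_{i,\ell,h}$ are independent and uniform on $[-1,1]$.

At each point, at most two bumps of each level are nonzero. So $w_i$ is $C^1$ with $7/8\le w_i'\le9/8$. It is the best response of $F_i(w)=\int_0^ww_i^{-1}$, which satisfies $8/9\le F_i''\le8/7$.

Fix the demands. Let $x^{(\ell)}$ solve $w_1+w_2=d$ when only the levels below $\ell$ are kept. The omitted terms sum to at most $\delta_\ell/4$ in absolute value, so $|x^*-x^{(\ell)}|\le\delta_\ell/4$. Let $h_\ell$ be an integer nearest to $x^{(\ell)}/\delta_\ell$. It depends only on the levels below $\ell$, and $|x^*/\delta_\ell-h_\ell|\le3/4$ whatever the remaining coefficients are.

Call $\vartheta_{i,\ell,h_\ell}$ the level-$\ell$ **pivot** of agent $i$. It has two properties.

- Its bump is supported within distance $2\delta_\ell$ of $x^*$.
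- With all other coefficients fixed, $x^*$ is monotone in the pivot, with slope at least $\frac29b_\ell\delta_\ell$ in absolute value. This follows by implicit differentiation.

Thus, for any price $x$ determined by the other coefficients,

$$\Pr\big(|x-x^*|\le2\delta_{\ell+1}\big)\le\frac{9\delta_{\ell+1}}{b_\ell\delta_\ell}. \tag{17}$$

**Step 2: Reduction to rounds.** Fix a horizon $k$. Agents other than 1 and 2 observe only zeros, so both of these agents can simulate them.

We reveal information in rounds. At the start of a round, agents 1 and 2 know all evaluations made in earlier rounds. Each then continues the protocol through iteration $k$ on the assumption that the other does not broadcast again. This takes at most $k+1$ evaluations of its own best response, and all of them are then revealed.

The earliest broadcast by agent 1 or 2 in these two continuations is their next true broadcast. Both continuations agree with the true execution through that iteration. The next round starts immediately after it. Consequently, $x_{1,k}$ is evaluated in one of the first $T(k)+1$ rounds.

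**Step 3: One level per round.** Fix an integer $\ell_0\ge1$. Let $\mathcal A_r$ be the event that all prices evaluated in rounds $1,\dots,r$ are farther than $2\delta_{\ell_0+r+1}$ from $x^*$. The event $\mathcal A_0$ is certain. Put $\ell=\ell_0+r$.

Consider the prices that agent 1 would evaluate in round $r$ if the level-$\ell$ pivot of agent 2 were replaced by zero. They are determined by the other coefficients, so (17) applies to each of them. On $\mathcal A_{r-1}$, no evaluation in an earlier round meets the support of that pivot's bump. These prices then coincide with those that agent 1 does evaluate in round $r$.

The same argument applies with the two agents exchanged. Hence

$$\Pr(\mathcal A_{r-1}\setminus\mathcal A_r)\le\frac{18(k+1)\delta_{\ell+1}}{b_\ell\delta_\ell}.$$

Summing over $r$ and using $w_1'\ge7/8$, we obtain

$$|w_{1,k}-w_1^*|>\delta_{\ell_0+T(k)+2} \tag{18}$$

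except with probability at most

$$p_k=18(k+1)\sum_{\ell>\ell_0}\frac{\delta_{\ell+1}}{b_\ell\delta_\ell}.$$

**Step 4: Choice of scales.** For (a), take $\delta_\ell=(\ell!)^{-10}$, $b_\ell=\ell^{-2}/(32A)$ and $\ell_0=\lceil\sqrt k\rceil$. Then $p_k=O(k^{-5/2})$. By the Borel–Cantelli lemma, (18) holds almost surely for all large $k$. Since $T(k)\le2(k+1)$, it gives

$$-\log|w_{1,k}-w_1^*|\le10\big(T(k)+\sqrt k+3\big)\log(3k).$$

Under the convergence hypothesis, the left side is at least $(\log(1/\lambda)-o(1))k$. This yields the bound in (a).

For (b), take $\delta_\ell=2^{-3^\ell}$, $b_\ell=2^{-\ell}\delta_\ell/(16A)$ and $\ell_0=\lceil2\log\log k\rceil$. Since $\sum_\ell b_\ell/\delta_\ell<\infty$, the best responses are $C^2$ with bounded second derivatives. Here $\delta_{\ell+1}/(b_\ell\delta_\ell)=16A\,2^\ell\delta_\ell$ and $3^{\ell_0}\ge(\log k)^2$ for large $k$. So $\sum_kp_k<\infty$ again. Now (18) and linear convergence give $3^{\ell_0+T(k)+2}\gtrsim k$, which yields the bound in (b).

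For each fixed demand vector, these conclusions hold for almost all choices of the random costs. By Fubini's theorem, there is one choice of costs for which they hold for almost every demand vector. ∎
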